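\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bH}{\bar{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Free Deterministic Equivalent for the MIMO Multiple Access Channel with Jointly Correlated Rician Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of the free deterministic equivalent that Lu, Gao and Xiao obtained for the multi-input multi-output (MIMO) multiple access channel with independent, jointly correlated Rician links. The iterates of their fixed-point map are multiplied together to form one test vector, which approximately solves the resolvent equation. Applied to the free model, the resulting estimate gives the fixed-point equations, the uniqueness of their solution and the convergence of the iteration. Applied to the Gaussian channel, the same estimate gives the deterministic equivalent. The asymptotic freeness theorem and the formula for the Shannon transform are proved as well. With $n$ antennas in total and fading variances of order $1/n$, the Cauchy and Shannon transforms at a fixed argument are approximated within $O(1/n)$. Uniqueness and convergence hold under the sign condition used in the original proof. An example shows that uniqueness fails under the weaker condition printed in the original statement.
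\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} ergodic mutual information of a large MIMO uplink seldom has a usable exact expression, and it is usually replaced by a deterministic equivalent. In \cite{LGX}, Lu, Gao and Xiao obtained such an equivalent for a multiple access channel (MAC) with distributed antenna sets and jointly correlated Rician links \cite{Weich}. Their main result consists of three theorems. The Gaussian channel has asymptotically the same moments as a free model \cite[Th.~1]{LGX}. The Cauchy transform of this model is the unique solution of a system of equations and can be computed by iteration \cite[Th.~2]{LGX}. Its Shannon transform is an explicit function of that solution \cite[Th.~3]{LGX}.

The proofs known to us treat the random matrix and the fixed-point equation by separate arguments. Following the approach of \cite{SV}, the proof in \cite{LGX} compares moments by a genus expansion and derives the equation from operator-valued cumulants. It then adapts the theorem of Helton \textit{et al.} \cite{HRS}, which rests on the Earle--Hamilton fixed-point theorem. The Gaussian method \cite{HT,Zhang,BM} obtains a perturbed equation from integration by parts and the Poincar\'e inequality. It needs further arguments to show that the equation is solvable and that its solution is stable. For a related channel, Dupuy and Loubaton \cite{DL} used analytic continuation for the iteration and a spectral radius bound for uniqueness.

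The shortest route that we can assemble from the literature starts from the resolvent bound of Bandeira \textit{et al.} \cite[Th.~2.8]{BBvH}, which is proved by interpolating between the Gaussian matrix and large Wigner models of the free one. One must then derive the equation for the free model and apply \cite{HRS}. Recently, Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{BKNPW} simplified the proof of the \emph{norm} bounds of \cite{BBvH} by splitting a Gaussian matrix into creation and annihilation parts. Their work is the closest to ours. We use their representation, and Lemma~\ref{lm:comm} below is in substance their estimate.

In this paper, we show that one further estimate, Lemma~\ref{lm:key}, does the work of all these separate arguments. It compares an \emph{arbitrary orbit} of the fixed-point map directly with the expected resolvent, in either model. Its proof consists of a telescoping identity and a one-step decay inequality. In the free model, it says that every orbit starting in the lower half-plane converges to the Cauchy transform, which proves existence, uniqueness and convergence at once. In the Gaussian model, applied to the constant orbit, it gives the deterministic equivalent. No fixed-point theorem, stability analysis, concentration inequality, interpolation, analytic continuation or enumeration of partitions is needed. We quote only the standard construction of semicircular elements and the basic identities for Hermite polynomials.

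The test vector in Lemma~\ref{lm:key} is modeled on the Weyl solution of a Jacobi matrix \cite{Teschl}; see \cite{AW} for operator-valued continued fractions. An ansatz of the same shape on Wiener chaos is used for the stochastic Burgers equation in \cite{CGT}. To our knowledge, its use to settle both the fixed-point equation and the random matrix approximation is new. We claim no new rates. The resolvent bound of \cite{BBvH} is sharper than ours, and bounds for the iteration are given in \cite{HMS}.

We prove all three theorems of \cite{LGX}, with error bounds valid at every size. The errors vanish when the fading variances are $O(1/n)$, as assumed in \cite{LGX}, and we need no bound on the line-of-sight component. The uniqueness claim in \cite[Th.~2]{LGX} is false as printed. We prove it in the class in which the proof of \cite{LGX} works, as explained in Remark~\ref{rm:class}. The subsequent application to waterfilling \cite[Th.~4]{LGX} is not treated here.

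Section~II describes the two models, Section~III states the results, and Section~IV concludes. The proofs are in Appendices A to E.

\textit{Notations:} We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\odot$ for the entrywise product, and $\Im C=(C-C^H)/2i$. The trace is not normalized. Inner products are linear in the second argument. A scalar added to a matrix stands for that multiple of the identity, and $f^m$ is the $m$-th iterate of a map $f$.

\section{Preliminaries and Problem Formulation}

\subsection{Shannon Transform and Cauchy Transform}
Let $B\succeq0$ be an $N\times N$ matrix with random or non-commutative entries, and let $\sE$ be the entrywise expectation. For $z\in\C\setminus[0,\infty)$ and $x>0$, the Cauchy and Shannon transforms of $B$ are
\[
G_B(z)=\frac1N\tr\sE\{(z-B)^{-1}\},\qquad \cV_B(x)=\frac1N\tr\sE\{\log(1+B/x)\}.
\]
Since $\log(1+\lambda/x)=\int_x^\infty\bigl(s^{-1}-(s+\lambda)^{-1}\bigr)ds$ for $\lambda\ge0$, we have
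\begin{equation}\label{eq:VG}
\cV_B(x)=\int_x^\infty\bigl(s^{-1}+G_B(-s)\bigr)ds .
\end{equation}

\subsection{Gaussian and Free Models}
Let $(A_a)$ be a finite family of Hermitian $n\times n$ matrices, and let $v\ge0$ satisfy
\begin{equation}\label{eq:v}
\Bigl\|\sum_a t_aA_a\Bigr\|_F^2\le v^2\sum_a|t_a|^2\qquad\text{for all }t_a\in\C .
\end{equation}
Define $\eta(C)=\sum_aA_aCA_a$ and $\sigma^2=\|\eta(I)\|$. The map $\eta$ preserves positivity and commutes with $\Im$. By the Cauchy--Schwarz inequality, $\|\eta(C)\|\le\sigma^2\|C\|$.

The \emph{Gaussian model} is $\tilde X=\sum_ag_aA_a$, where the $g_a$ are independent standard real Gaussian variables. The \emph{free model} is $\tilde{\mathcal X}=\sum_aA_a\otimes s_a$, where the $s_a$ are free standard semicircular elements. Their entrywise expectations are denoted by $\E$ and $E$. In statements that cover both models we write $\sX$ and $\sE$.

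In both cases the $a$-th variable acts as $\ell_a+\ell_a^*$ on a Hilbert space $\bigoplus_{d\ge0}\mathcal F_d$, where $\mathcal F_0=\C\Omega$, $\ell_a\mathcal F_d\subset\mathcal F_{d+1}$ and $\ell_a^*\Omega=0$. The expectation is $\langle\Omega,\cdot\,\Omega\rangle$. The two realizations are standard.
\begin{itemize}
\item In the free model, $\mathcal F_d$ has an orthonormal basis indexed by the words of length $d$ in the letters $a$, and $\ell_a$ prefixes the letter $a$. Thus $\ell_a^*\ell_b=\delta_{ab}$, and the $\ell_a+\ell_a^*$ are free standard semicircular elements \cite[Lecture~7]{NS}.
\item In the Gaussian model, the space is $L^2$ of the $g_a$, and $\Omega=1$. The subspace $\mathcal F_d$ is spanned by the products of Hermite polynomials of total degree $d$. On polynomials, $\ell_a=g_a-\partial_a$ and $\ell_a^*=\partial_a$. Thus $\ell_a^*\ell_b=\delta_{ab}+\ell_b\ell_a^*$, and $\sum_a\ell_a\ell_a^*=d$ on $\mathcal F_d$ \cite[Sec.~2]{BKNPW}.
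\end{itemize}
Put $\cK_d=\C^n\otimes\mathcal F_d$, identify $\cK_0$ with $\C^n$, and let $P$ be the orthogonal projection onto $\cK_0$. A deterministic matrix $C$ acts as $C\otimes1$, and $\sE\{T\}u=PTu$ for $u\in\cK_0$. On finite sums of vectors from the spaces $\cK_d$,
\[
\sX=\cL+\cL^*,\qquad \cL=\sum_aA_a\otimes\ell_a .
\]
The operator $\cL$ raises the degree $d$ by one, $\cL^*$ lowers it by one, and $\cL^*\cK_0=0$. The two models differ in the size of
\[
\Delta(C)=\cL^*C\cL-\eta(C).
\]

\begin{lemma}\label{lm:comm}
Let $\varepsilon=0$ in the free model and $\varepsilon=v^2$ in the Gaussian model. For every $n\times n$ matrix $C$ and every $\psi\in\cK_d$,
\[
\|\Delta(C)\psi\|\le d\varepsilon\|C\|\,\|\psi\|,\qquad \|\cL\psi\|^2\le(\sigma^2+d\varepsilon)\|\psi\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:comm}.
\end{IEEEproof}

\subsection{Channel Model of the MIMO MAC}
The base station has $L$ antenna sets of sizes $N_1,\dots,N_L$, and the $K$ users have $M_1,\dots,M_K$ antennas. Put $N=\sum_lN_l$, $M=\sum_kM_k$ and $n=N+M$. The $N\times M$ channel matrix is $H=\bH+\tilde H$, where $\bH$ is deterministic and the $(l,k)$ block of $\tilde H$ is
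\[
\tilde H_{lk}=U_{lk}(\Sigma_{lk}\odot W_{lk})V_{lk}^H .
\]
Here $U_{lk}$ and $V_{lk}$ are deterministic unitary matrices, and $\Sigma_{lk}$ is deterministic with nonnegative entries. The entries of all the $W_{lk}$ are independent $\mathcal{CN}(0,1)$ variables. With $\tilde H_k$ the $k$-th block column of $\tilde H$, the one-sided correlation maps are
\[
\tilde\eta_k(C)=\E\{\tilde H_kC\tilde H_k^H\},\qquad \eta_k(C)=\E\{\tilde H_k^HC\tilde H_k\}.
\]

The \emph{dilation} of $H$ is $X=\left(\begin{smallmatrix}0&H\\H^H&0\end{smallmatrix}\right)$. Let $\bar X$ and $\tilde X$ be the dilations of $\bH$ and $\tilde H$. Then $\tilde X$ is a Gaussian model. Indeed, let $\mu=[\Sigma_{lk}]_{ij}$, and let $p,q\in\C^n$ be the $i$-th column of $U_{lk}$ and the $j$-th column of $V_{lk}$, placed in their blocks and padded with zeros. The real and imaginary parts of $[W_{lk}]_{ij}$ contribute the coefficients
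\[
\frac{\mu}{\sqrt2}(pq^H+qp^H),\qquad \frac{\mu\sqrt{-1}}{\sqrt2}(pq^H-qp^H).
\]
All these coefficients are orthogonal for the Frobenius inner product, and the two displayed have norm $\mu$. Hence \eqref{eq:v} holds with $v=\max_{l,k,i,j}[\Sigma_{lk}]_{ij}$.

The displayed pair contributes $\mu^2\bigl((q^HCq)pp^H+(p^HCp)qq^H\bigr)$ to $\eta(C)$. It follows that $\sigma^2\le nv^2$ and
\begin{equation}\label{eq:eta}
\eta(C)=\diag\Bigl(\sum_k\tilde\eta_k(C^{(k)}),\ \eta_1(C^{(0)}),\dots,\eta_K(C^{(0)})\Bigr),
\end{equation}
where $C^{(0)},\dots,C^{(K)}$ are the diagonal blocks of $C$, of sizes $N,M_1,\dots,M_K$.

Passing to the free model replaces the entries of the $W_{lk}$ by free circular elements. It turns $H$ into a matrix $\cH$ with dilation $\bar X+\tilde{\mathcal X}$. The matrix $\cB_N=\cH\cH^H$ is the free deterministic equivalent of $B_N=HH^H$ defined in \cite{LGX}.

\subsection{Problem Formulation}
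With identity input covariance and noise variance $x$, the ergodic mutual information is $N\cV_{B_N}(x)$. We have to compute $G_{\cB_N}$ and $\cV_{\cB_N}$ and compare them with $G_{B_N}$ and $\cV_{B_N}$. The following assumption is used only for the asymptotic statements.

\begin{assumption}\label{as:v}
The quantity $nv^2$ stays bounded as $n\to\infty$.
\end{assumption}

It implies $v^2=O(1/n)$ and $\sigma=O(1)$. It holds in \cite{LGX}, where $Mv^2$ and the ratios of the antenna numbers are bounded.

\section{Main Results}

\subsection{Free Deterministic Equivalent of $B_N$}
For a link $\alpha=(l,k)$, let $O_\alpha$ be the $n\times n$ block diagonal matrix with $U_{lk}$ in the block of antenna set $l$, $V_{lk}$ in the block of user $k$, and zeros elsewhere. Put
\[
Y_\alpha=O_\alpha^H\tilde XO_\alpha,\qquad \cY_\alpha=O_\alpha^H\tilde{\mathcal X}O_\alpha .
\]
Thus $Y_\alpha$ is the dilation of the matrix whose only nonzero block is $\Sigma_{lk}\odot W_{lk}$.

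An \emph{alternating product} is a product in which each factor is either a deterministic matrix or a polynomial in one $Y_\alpha$ (or $\cY_\alpha$) with deterministic diagonal coefficients. Adjacent factors may not both be of the first kind, and may not belong to the same link. The product is \emph{centered} by subtracting from each factor the diagonal part of its expectation. Freeness over the diagonal means that the expectation of every centered alternating product has zero diagonal.

\begin{theorem}\label{th:mom}
\textup{(i)} For $m\ge2$, any links $\alpha_1,\dots,\alpha_m$ and any deterministic matrices $C_0,\dots,C_m$,
\[
\bigl\|\E\{C_0Y_{\alpha_1}C_1\cdots Y_{\alpha_m}C_m\}-E\{C_0\cY_{\alpha_1}C_1\cdots\cY_{\alpha_m}C_m\}\bigr\|
\le 2^mm^2v^2(\sigma^2+mv^2)^{m/2-1}\prod_i\|C_i\| .
\]
For $m\le1$ the two expectations are equal.

\textup{(ii)} The $\cY_\alpha$ and the deterministic matrices are free over the diagonal. Under Assumption~\ref{as:v}, the $Y_\alpha$ and the deterministic matrices are asymptotically free over the diagonal. More precisely, consider a centered alternating product in which the numbers of factors and monomials, the degrees, and the norms of all deterministic matrices are bounded. Then the diagonal of its expectation has norm $O(1/n)$.
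\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:mom}.
\end{IEEEproof}

In \cite[Th.~1]{LGX}, diagonal matrices are regarded as step functions in $L^\infty[0,1]$. This embedding is isometric, so Theorem~\ref{th:mom} gives the limits asserted there, and every limiting distribution is free over $L^\infty[0,1]$. Convergence of the variance profiles, which is also assumed there, is not needed for these conclusions.

\subsection{Deterministic Equivalent of $G_{B_N}(z)$}
Fix $z\in\C\setminus[0,\infty)$, and let $w$ be the square root of $z$ with $y=\Im w>0$. Put
\[
\Lambda=w-\bar X,\qquad \kappa=1+\frac{\sigma^2}{y^2},\qquad \rho=1-\frac1{4\kappa}.
\]
On the closed set $\cZ=\{Z\in\C^{n\times n}:\Im Z\preceq0\}$, define
\[
f(Z)=(\Lambda-\eta(Z))^{-1}.
\]
A matrix whose imaginary part is at least $y$ has an inverse that lies in $\cZ$ and has norm at most $1/y$. Hence $f$ maps $\cZ$ continuously into itself, and $\|f(Z)\|\le1/y$. The following lemma is the main step of the paper.

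\begin{lemma}\label{lm:key}
In either model, let $Z\in\cZ$ and let $m\ge0$ be an integer with $2m\varepsilon\le y^2$. Then
\[
\bigl\|f^{m+2}(Z)-\sE\{(\Lambda-\sX)^{-1}\}\bigr\|\le\frac{2\kappa\rho^m}{y}+\frac{16\kappa^2\varepsilon}{y^3}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:key}.
\end{IEEEproof}

For an $M\times M$ matrix $C$, let $(C)_k$ be its diagonal block belonging to user $k$. The system of \cite{LGX} for matrices $\cG_0,\dots,\cG_K$ of sizes $N,M_1,\dots,M_K$ is
\begin{equation}\label{eq:sys}
\begin{aligned}
\tilde\Phi&=I-\sum_{k=1}^K\tilde\eta_k(\cG_k), &\qquad \cG_0&=\bigl(z\tilde\Phi-\bH\Phi^{-1}\bH^H\bigr)^{-1},\\
\Phi&=I-\diag\bigl(\eta_1(\cG_0),\dots,\eta_K(\cG_0)\bigr), & \cG_k&=\Bigl(\bigl(z\Phi-\bH^H\tilde\Phi^{-1}\bH\bigr)^{-1}\Bigr)_k .
\end{aligned}
\end{equation}
One step of the iteration computes $\tilde\Phi$ and $\Phi$ from the current tuple and then updates all the $\cG_k$. Call a tuple \emph{admissible} if $\Im(w\cG_k)\preceq0$ for $0\le k\le K$. For example, the zero tuple is admissible.

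\begin{theorem}\label{th:cauchy}
For every $z\in\C\setminus[0,\infty)$, the matrices
\begin{equation}\label{eq:G}
\cG_0(z)=E\{(z-\cB_N)^{-1}\},\qquad \cG_k(z)=\bigl(E\{(z-\cH^H\cH)^{-1}\}\bigr)_k\quad(1\le k\le K)
\end{equation}
form the unique admissible solution of \eqref{eq:sys}. The iteration is well defined from every admissible tuple and converges geometrically to this solution. We have $G_{\cB_N}(z)=\frac1N\tr\cG_0(z)$, and $\Im\cG_0(z)\prec0$ if $\Im z>0$. Moreover,
\begin{equation}\label{eq:err}
\bigl\|\E\{(z-B_N)^{-1}\}-\cG_0(z)\bigr\|\le\frac{32\kappa^2v^2}{y^4}.
\end{equation}
In particular, $G_{B_N}(z)-G_{\cB_N}(z)=O(1/n)$ for fixed $z$ under Assumption~\ref{as:v}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:cauchy}.
\end{IEEEproof}

\begin{remark}\label{rm:class}
The uniqueness proof in \cite[App.~C]{LGX} is carried out for the dilation, under the conditions $\Im(w\cG_k)\prec0$. Such tuples are admissible. For $\Im z>0$, so are all tuples with the customary signs $\Im\cG_k\preceq0$ and $\Im(z\cG_k)\preceq0$, because $w=(z+|z|)/(2\Re w)$.

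The statement of \cite[Th.~2]{LGX} mentions only $\Im\cG_0\prec0$, which is not enough. Take $N=M=1$, $\bH=\Sigma_{11}=1/\sqrt2$ and $z=(-1+2i)/20$. Then $\cG_0=\cG_1=4-2i$ solves \eqref{eq:sys}, with $\Phi=\tilde\Phi=-1+i$. This solution has $z\cG_0=i/2$. It differs from \eqref{eq:G}, since $\Im\bigl(z/(z-\lambda)\bigr)\le0$ for all $\lambda\ge0$.
\end{remark}

\subsection{Deterministic Equivalent of $\cV_{B_N}(x)$}

\begin{theorem}\label{th:shannon}
Let $x>0$, and evaluate \eqref{eq:G}, $\Phi$ and $\tilde\Phi$ at $z=-x$. Then
\begin{align}
N\cV_{\cB_N}(x)&=\log\det\bigl(\tilde\Phi+x^{-1}\bH\Phi^{-1}\bH^H\bigr)+\log\det\Phi-x\sum_{k=1}^K\tr\bigl(\eta_k(\cG_0)\cG_k\bigr)\label{eq:V1}\\
&=\log\det\bigl(\Phi+x^{-1}\bH^H\tilde\Phi^{-1}\bH\bigr)+\log\det\tilde\Phi-x\sum_{k=1}^K\tr\bigl(\tilde\eta_k(\cG_k)\cG_0\bigr).\label{eq:V2}
\end{align}
Moreover,
\begin{equation}\label{eq:Verr}
|\cV_{B_N}(x)-\cV_{\cB_N}(x)|\le\frac{32v^2}{x}\Bigl(1+\frac{\sigma^2}{x}\Bigr)^2,
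\end{equation}
which is $O(1/n)$ for fixed $x$ under Assumption~\ref{as:v}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:shannon}.
\end{IEEEproof}

These are the two formulas of \cite[Th.~3]{LGX}, with the normalizing factor $N$ restored on the left.

\section{Conclusion}
We have reproved the free deterministic equivalent of \cite{LGX} for the MAC with independent, jointly correlated Rician links. One test vector shows that every admissible orbit of the iteration converges to the free Cauchy transform. The same vector shows that this limit approximates the Gaussian channel when the fading variances are $O(1/n)$. The moment comparison and the Shannon transform each take one further short computation.

\appendices

\section{Proof of Lemma~\ref{lm:comm}}\label{ap:comm}
In the free model, $\ell_a^*\ell_b=\delta_{ab}$ gives $\Delta(C)=0$. In the Gaussian model we follow the computation of \cite[Prop.~1.3]{BKNPW}, with the matrix $C$ inserted.

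The operator $\Delta(C)=\sum_{a,b}A_aCA_b\otimes\ell_b\ell_a^*$ preserves $\cK_d$. For $\varphi,\psi\in\cK_d$, define the random matrices $Q_j=\sum_a[\partial_a\psi]_jA_a$ and $Q_i'=\sum_b\overline{[\partial_b\varphi]_i}\,A_b$. Then
\[
\langle\varphi,\Delta(C)\psi\rangle=\E\sum_{a,b}(\partial_b\varphi)^HA_aCA_b\,\partial_a\psi=\E\sum_{i,j=1}^n e_i^TQ_jCQ_i'e_j .
\]
Each term of the last sum has modulus at most $\|e_i^TQ_j\|\,\|C\|\,\|Q_i'e_j\|$. By the Cauchy--Schwarz inequality,
\[
|\langle\varphi,\Delta(C)\psi\rangle|\le\|C\|\Bigl(\E\sum_j\|Q_j\|_F^2\Bigr)^{1/2}\Bigl(\E\sum_i\|Q_i'\|_F^2\Bigr)^{1/2}.
\]
By \eqref{eq:v}, $\E\sum_j\|Q_j\|_F^2\le v^2\sum_a\|\partial_a\psi\|^2=dv^2\|\psi\|^2$, and the same holds for $Q_i'$ and $\varphi$. This proves the first bound. The second follows from $\cL^*\cL=\eta(I)+\Delta(I)$.

\section{Proof of Lemma~\ref{lm:key}}\label{ap:key}
Read the orbit backwards by setting $C_d=f^{m+2-d}(Z)$ for $0\le d\le m+1$. These matrices lie in $\cZ$ and have norm at most $1/y$, and
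\[
C_d^{-1}=\Lambda-\eta(C_{d+1})\qquad(0\le d\le m).
\]
For a unit vector $u\in\cK_0$, define $\psi_d\in\cK_d$ and the test vector $\psi$ by
\[
\psi_0=C_0u,\qquad \psi_d=C_d\cL\psi_{d-1}\quad(1\le d\le m),\qquad \psi=\psi_0+\dots+\psi_m .
\]

\emph{The residual.} We have $\Lambda\psi_d=\cL\psi_{d-1}+\eta(C_{d+1})\psi_d$, where $\cL\psi_{-1}$ means $u$. Also $\cL^*\psi_0=0$ and $\cL^*\psi_{d+1}=\cL^*C_{d+1}\cL\psi_d$. Summing over $d$ gives
\begin{equation}\label{eq:res}
(\Lambda-\sX)\psi=u+\bigl(\eta(C_{m+1})-\cL\bigr)\psi_m-\sum_{d<m}\Delta(C_{d+1})\psi_d .
\end{equation}

\emph{The decay.} Put
\[
J_d=\Im\langle\psi_d,C_d^{-1}\psi_d\rangle=y\|\psi_d\|^2-\Im\langle\psi_d,\eta(C_{d+1})\psi_d\rangle .
\]
Since $-\sigma^2/y\preceq\Im\eta(C_{d+1})\preceq0$, we have $y\|\psi_d\|^2\le J_d\le\kappa y\|\psi_d\|^2$. For $d<m$,
\[
J_{d+1}=\Im\langle C_{d+1}\cL\psi_d,\cL\psi_d\rangle=-\Im\langle\psi_d,\cL^*C_{d+1}\cL\psi_d\rangle
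=J_d-y\|\psi_d\|^2-\Im\langle\psi_d,\Delta(C_{d+1})\psi_d\rangle .
\]
By Lemma~\ref{lm:comm}, the last term has modulus at most $(d\varepsilon/y)\|\psi_d\|^2\le(y/2)\|\psi_d\|^2$. Therefore
\[
J_{d+1}\le J_d-\frac y2\|\psi_d\|^2\le\Bigl(1-\frac1{2\kappa}\Bigr)J_d\le\rho^2J_d .
\]
As $J_0=\Im\langle C_0u,u\rangle\le1/y$, we obtain $\|\psi_d\|\le\rho^d/y$ for $0\le d\le m$.

\emph{Conclusion.} In both models, $R=(\Lambda-\sX)^{-1}$ has norm at most $1/y$. Apply $PR$ to \eqref{eq:res}, and use $P\psi=C_0u$, $PRu=\sE\{R\}u$ and Lemma~\ref{lm:comm}. This gives
\[
\|(C_0-\sE\{R\})u\|\le\frac1y\Bigl(\frac{\sigma^2}{y}+\sqrt{\sigma^2+m\varepsilon}\Bigr)\frac{\rho^m}{y}+\frac{\varepsilon}{y^3}\sum_{d\ge0}d\rho^d .
\]
The expression in parentheses is at most $2\kappa y$, and the sum is at most $(1-\rho)^{-2}=16\kappa^2$.

\section{Proof of Theorem~\ref{th:cauchy}}\label{ap:cauchy}
\emph{The free model.} Put $Z_*=E\{(\Lambda-\tilde{\mathcal X})^{-1}\}$. Here $\varepsilon=0$, so Lemma~\ref{lm:key} applies to every $m$. It shows that $f^m(Z)\to Z_*$ geometrically for every $Z\in\cZ$. Since $\cZ$ is closed and $f$ is continuous, $Z_*\in\cZ$ and $f(Z_*)=Z_*$.

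\emph{The Gaussian model.} We may assume $v>0$, since otherwise the models coincide. Apply Lemma~\ref{lm:key} with $Z=Z_*$ and $m=\lfloor y^2/(2v^2)\rfloor$. From $(m+1)\rho^m\le\sum_{d\ge0}\rho^d=4\kappa$ we get $\rho^m\le8\kappa v^2/y^2$. Hence
\begin{equation}\label{eq:dil}
\|Z_*-\E\{(w-X)^{-1}\}\|\le32\kappa^2v^2/y^3 .
\end{equation}

\emph{Passage to the Gram matrix.} The identity $(w-X)^{-1}=(w+X)(z-X^2)^{-1}$ shows that the two diagonal blocks of $(w-X)^{-1}$ are $w(z-HH^H)^{-1}$ and $w(z-H^HH)^{-1}$. The same holds in the free model. Thus $Z_*^{(k)}=w\cG_k(z)$ for $0\le k\le K$, and the tuple \eqref{eq:G} is admissible. Since $|w|\ge y$, \eqref{eq:dil} implies \eqref{eq:err}.

For any admissible tuple, the matrix $Z=w\diag(\cG_0,\dots,\cG_K)$ lies in $\cZ$. By \eqref{eq:eta},
\[
\Lambda-\eta(Z)=\begin{pmatrix}w\tilde\Phi&-\bH\\-\bH^H&w\Phi\end{pmatrix}.
\]
This matrix and its two diagonal blocks have imaginary parts at least $y$, so they are invertible. By block inversion, the updated tuple is $(w^{-1}f(Z)^{(k)})_{0\le k\le K}$, and it is again admissible.

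The map $\eta$ depends only on the diagonal blocks of its argument. Hence the tuple after $m$ steps is $(w^{-1}f^m(Z)^{(k)})_{0\le k\le K}$, which converges geometrically to \eqref{eq:G}. For the same reason, $f(Z_*)=Z_*$ shows that \eqref{eq:G} solves \eqref{eq:sys}. Any admissible solution is a constant orbit, so it equals \eqref{eq:G}.

Finally, $\Im\cG_0(z)=-\Im z\,E\{|z-\cB_N|^{-2}\}\prec0$ for $\Im z>0$, because $\cB_N$ is bounded.

\section{Proof of Theorem~\ref{th:shannon}}\label{ap:shannon}
As in \cite{HLN,LGX}, we differentiate the claimed formula. Put $S=-\cG_0(-x)$ and $T_k=-x\cG_k(-x)$. By \eqref{eq:G}, these are smooth in $x$, with $0\preceq S\preceq1/x$ and $0\preceq T_k\preceq I$. Consider
\[
\Psi=\begin{pmatrix}x\tilde\Phi&\bH\\-\bH^H&\Phi\end{pmatrix},\qquad
x\tilde\Phi=x+\sum_k\tilde\eta_k(T_k),\qquad \Phi=I+\diag\bigl(\eta_1(S),\dots,\eta_K(S)\bigr).
\]
By definition of the correlation maps, $\tr(S\tilde\eta_k(T))=\tr(\eta_k(S)T)$ for all $S$ and $T$. Together with the two Schur complement formulas for $\det\Psi$, this shows that the right-hand sides of \eqref{eq:V1} and \eqref{eq:V2} both equal
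\[
F(x)=\log\det\Psi-N\log x-\sum_k\tr(\eta_k(S)T_k).
\]
The system \eqref{eq:sys} says that the diagonal blocks of $\Psi^{-1}$ are $S,T_1,\dots,T_K$. The derivative $\Psi'$ is block diagonal, so
\[
(\log\det\Psi)'=\tr(\Psi^{-1}\Psi')=\tr S+\sum_k\bigl[\tr(\eta_k(S)T_k')+\tr(\eta_k(S')T_k)\bigr].
\]
Thus $F'=\tr S-N/x$, which equals $N\cV_{\cB_N}'$ by \eqref{eq:VG}. As $x\to\infty$, we have $S\to0$, $\Phi\to I$ and $\tilde\Phi\to I$. Hence $F\to0$, and $F=N\cV_{\cB_N}$.

For $s\ge x$, \eqref{eq:err} at $z=-s$ gives
\[
|G_{B_N}(-s)-G_{\cB_N}(-s)|\le32v^2(1+\sigma^2/x)^2s^{-2}.
\]
Integrating this bound in \eqref{eq:VG} proves \eqref{eq:Verr}.

\section{Proof of Theorem~\ref{th:mom}}\label{ap:mom}
We use normal ordering, which is the standard way to compute with creation operators; compare \cite{Shl96,Shl97} and, for an approximate version, \cite[Sec.~4]{CC}. A \emph{word} is a product of letters $\cL$ and $\cL^*$ with deterministic matrices between and around them. It is \emph{ordered} if no $\cL^*$ stands to the left of an $\cL$. An ordered word with at least one letter has zero expectation, since $P\cL=0$ and $\cL^*\cK_0=0$. Every word that is not ordered contains a factor $\cL^*C\cL$.

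\emph{(i)} Absorb the matrices $O_\alpha$, which have norm one, into the $C_i$. Expanding $\sX=\cL+\cL^*$ gives $2^m$ words. In each word, replace the leftmost factor $\cL^*C\cL$ by $\eta(C)$, and repeat until the word is ordered. This takes at most $m/2$ steps. The resulting word has the same expectation in both models, and every step is exact in the free model.

In the Gaussian model, a word applied to $\cK_0$ visits only degrees up to $m$. There, by Lemma~\ref{lm:comm}, each letter has norm at most $\tau=(\sigma^2+mv^2)^{1/2}$, and $\Delta(C)$ has norm at most $mv^2\|C\|$. Since also $\|\eta(C)\|\le\tau^2\|C\|$, each step changes the expectation by at most $mv^2\tau^{m-2}\prod_i\|C_i\|$. Summing over steps and words proves (i).

\emph{(ii)} In the free model, $\cY_\alpha=\cL_\alpha+\cL_\alpha^*$ with $\cL_\alpha=O_\alpha^H\cL O_\alpha$. By Lemma~\ref{lm:comm},
\begin{equation}\label{eq:link}
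\cL_\alpha^*C\cL_\beta=O_\alpha^H\eta(O_\alpha CO_\beta^H)O_\beta=\E\{Y_\alpha CY_\beta\}.
\end{equation}
The entries of the $W_{lk}$ are independent and circularly symmetric. Hence \eqref{eq:link} is a diagonal matrix, and it vanishes if $\alpha\ne\beta$ or if $C$ has zero diagonal.

By \eqref{eq:link}, a polynomial in $\cY_\alpha$ with diagonal coefficients reduces to a diagonal matrix plus a sum of nonempty ordered words in $\cL_\alpha$ and $\cL_\alpha^*$ with diagonal coefficients. Centering removes the diagonal matrix.

Expand a centered alternating product accordingly. The case of a single deterministic factor is trivial. Otherwise every term contains a letter, so the ordered terms have zero expectation. Each remaining term contains some $\cL_\alpha^*C\cL_\beta$ whose two letters come from different factors. If these factors are adjacent, then $\alpha\ne\beta$. If not, they are separated by one centered deterministic matrix, and $C$ has zero diagonal. In both cases the term vanishes by \eqref{eq:link}. This proves freeness.

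Under Assumption~\ref{as:v}, part (i) shows that the centering matrices of the two models differ by $O(1/n)$. They are bounded, as are the free moments, because $\|\cY_\alpha\|\le2\sigma$. Applying (i) to each monomial of the product now transfers the conclusion to the Gaussian model with error $O(1/n)$.

\end{document}
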